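# A Short Proof of the Convergence Rate of a Moreau Envelope Based Method for Sparse Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract**

Many sparse recovery models ask for a minimizer of $H=h+g$, where $h$ and $g$ are convex and $h$ is $L_h$-Lipschitz continuous. Yu and Peng showed that an accelerated method which smooths $h$ by its Moreau envelope reduces the objective error at the rate $\mathcal O(\frac{\log k}{k})$. We prove their theorem in a few lines, without any smoothing. The inner products in the subgradient inequalities of the two proximal steps are, with one exception, the cross terms of a single square, and the resulting estimate telescopes. This gives the stronger bound $(\|x_1-x^*\|^2+L_h^2)/(2k)$, which also follows from Tran-Dinh's more general analysis of penalty methods. An example in the plane shows that the bound is sharp up to the factor $k/(k+1)$.

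*Keywords:* Sparse recovery, First-order methods, Proximity operator, Rate of convergence.

## 1. Introduction

**1.1. Background.** In compressed sensing, a sparse vector is to be reconstructed from a small number of noisy linear measurements $b$. Given the sensing matrix $A$ and a noise level $\varepsilon$, a standard estimator [2] solves

$$(\mathrm{BP}_\varepsilon)\qquad \text{minimize}\quad \|x\|_1\qquad\text{subject to}\quad \|Ax-b\|_2\le\varepsilon. \tag{1}$$

Matrix completion [3] and stable principal component pursuit [4] also minimize a norm over a closed convex set. Taking $h$ to be the norm and $g$ the indicator function of the set turns each of these models into an instance of

$$\text{minimize}\quad H(x)=h(x)+g(x). \tag{2}$$

Here $h$ is real-valued, convex and $L_h$-Lipschitz continuous, and $g$ is proper, lower semicontinuous and convex.

Yu and Peng [1] solve (2) by an iteration with two proximal steps and one extrapolation step, recalled below as Algorithm 1. Their main result [1, Theorem 3.1] is that, for every starting point $x_1\in\operatorname{dom}H$, every minimizer $x^*$ and every $k\ge1$,

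$$H(x_{k+1})-H(x^*)\le\frac1{2k}\Big(\|x_1-x^*\|^2+L_h^2(\log k+1)\Big). \tag{3}$$

The aim of this paper is a short and self-contained proof of (3).

**1.2. Related first-order methods.** The iteration combines Nesterov's smoothing [5] with FISTA [6]. It is the case without a smooth term of PRISMA, due to Orabona, Argyriou and Srebro [7]. Boţ and Hendrich [8] studied a related scheme with the same rate.

The proofs in [1, 7] treat each iteration as a proximal gradient step for $h^{1/k}+g$, where $h^\beta$ is the Moreau envelope of $h$. They need the differentiability of $h^\beta$, the Lipschitz continuity of its gradient, the descent lemma, a growth inequality for strongly convex functions, and a comparison of envelopes with different parameters. That comparison contributes an error $L_h^2/(2(k+1))$ at step $k$, and these errors add up to the logarithm in (3).

It is known that the logarithm can be removed. For the same iteration, Tran-Dinh [9, Theorem 1 and Section 4.1] obtains the bound $(\|x_1-x^*\|^2+3L_h^2)/(2k)$. His proof refines the smoothing argument by using the cocoercivity of $\nabla h^\beta$ and the convexity of $h^\beta$ in $\beta$. Boţ and Böhm [10] use similar tools for other choices of the parameters.

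The closest work to ours is Tran-Dinh's proximal alternating penalty algorithm [11]. Applied to (2) with the variable duplicated, it becomes Algorithm 1 [11, Section 4.1]. Its analysis covers general linearly constrained problems. It passes through a one-step estimate for a linearized quadratic penalty [11, Lemma 2], proved in an appendix, and then matches three sequences of parameters. The quantity that decreases in our proof is a special case of the one found there, and our inequality (12) at $x=x^*$ corresponds to [11, inequality (16)].

**1.3. Our contributions.** Our main contribution is the derivation, since the rate $\mathcal O(\frac1k)$ and the decreasing quantity are already in [9, 11]. We write the extrapolation rule as

$$z_{k-1}=z_k+u_k+v_k,$$

where $u_k$ and $v_k$ are the subgradients produced by the two proximal steps. Squaring this identity replaces the descent estimates of the earlier proofs. No envelope or penalty function is differentiated or linearized, and the only fact needed from convex analysis is that a proximal step produces a subgradient. The Lipschitz continuity of $h$ is used once, in the last line. We also give an example showing that the resulting bound is almost attained.

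The sequence $z_k$, and the device of comparing each iterate with both its predecessor and a fixed reference point, are standard for accelerated methods [6]. The same weighting of subgradient inequalities underlies Cutkosky's anytime online-to-batch conversion [12].

**1.4. Organization.** Section 2 fixes notation and proves the fact about proximal steps. Section 3 states the algorithm and proves the theorem. Section 4 contains the example, and Section 5 concludes.

## 2. Preliminaries

Let $\mathcal H$ be a real Hilbert space of any dimension. We write $\Gamma_0(\mathcal H)$ for the proper, lower semicontinuous convex functions $f:\mathcal H\to\mathbb R\cup\{+\infty\}$, and $\operatorname{dom}f$ for the set where $f$ is finite. In model (2), $\operatorname{dom}H=\operatorname{dom}g$.

**Definition 2.1** (subdifferential). For $f\in\Gamma_0(\mathcal H)$ and $p\in\operatorname{dom}f$, we write $w\in\partial f(p)$ if

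$$f(p)-f(q)\le\langle w,p-q\rangle\qquad\text{for all } q\in\operatorname{dom}f. \tag{4}$$

**Definition 2.2** (proximity operator [13]). For $f\in\Gamma_0(\mathcal H)$, $\beta>0$ and $y\in\mathcal H$, the function $f+\frac1{2\beta}\|\cdot-y\|^2$ has a unique minimizer. It lies in $\operatorname{dom}f$ and is denoted by $\operatorname{prox}_{\beta f}(y)$.

The following classical fact connects the two notions.

**Proposition 2.3.** If $p=\operatorname{prox}_{\beta f}(y)$, then $\beta^{-1}(y-p)\in\partial f(p)$.

*Proof:* Let $q\in\operatorname{dom}f$ and $t\in(0,1)$. Comparing the minimizer $p$ with $p+t(q-p)$, using the convexity of $f$ and dividing by $t$, we get

$$f(p)-f(q)\le\frac1\beta\langle y-p,p-q\rangle+\frac t{2\beta}\|p-q\|^2 .$$

Now let $t\to0$. ♯

## 3. The rate of convergence

### 3.1. The algorithm

The method below is [1, Algorithm 2], with a name given to the intermediate point. The loop starts at $k=1$, the first index for which the step size $1/k$ is defined.

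> **Algorithm 1** The method for model (2)
>
> **Input:** $y_1=x_1\in\operatorname{dom}g$.
>
> **for** $k=1,2,\dots$ **do**
>
> $\qquad p_{k+1}=\operatorname{prox}_{h/k}(y_k)$;
>
> $\qquad x_{k+1}=\operatorname{prox}_{g/k}(p_{k+1})$;
>
> $\qquad y_{k+1}=x_{k+1}+\frac{k-1}{k+1}(x_{k+1}-x_k)$;
>
> **end for**

Fix any $x\in\operatorname{dom}g$. For $k\ge1$, put

$$u_k=k(y_k-p_{k+1}),\qquad v_k=k(p_{k+1}-x_{k+1}),\qquad z_k=kx_{k+1}-(k-1)x_k-x, \tag{5}$$

and set $p_1=x_1$, $v_0=0$, $z_0=x_1-x$. The next lemma restates the three lines of the algorithm in this notation.

**Lemma 3.1.** For every $k\ge1$,

$$u_k\in\partial h(p_{k+1}),\qquad v_k\in\partial g(x_{k+1}),\qquad z_k+u_k+v_k=z_{k-1}. \tag{6}$$

*Proof:* The inclusions are Proposition 2.3. By (5), $z_k+u_k+v_k=ky_k-(k-1)x_k-x$. This equals $z_{k-1}$, because $y_1=x_1$ and $ky_k=kx_k+(k-2)(x_k-x_{k-1})$ for $k\ge2$. ♯

### 3.2. The main theorem

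**Theorem 3.2.** Let $h:\mathcal H\to\mathbb R$ be convex and $L_h$-Lipschitz continuous, let $g\in\Gamma_0(\mathcal H)$, and let $H=h+g$. For every $x\in\operatorname{dom}H$ and every $k\ge1$, the iterates of Algorithm 1 satisfy

$$H(x_{k+1})-H(x)\le\frac{\|x_1-x\|^2+L_h^2}{2k}. \tag{7}$$

In particular, (3) holds for every minimizer $x^*$ of $H$.

*Proof:* Apply (4) to each subgradient in (6), with weight $k-1$ at the preceding iterate and weight $1$ at $x$. Since $kp_{k+1}-(k-1)p_k-x=z_k+v_k-v_{k-1}$, we obtain

$$k\,h(p_{k+1})-(k-1)h(p_k)-h(x)\le\langle u_k,\,z_k+v_k-v_{k-1}\rangle, \tag{8}$$

$$k\,g(x_{k+1})-(k-1)g(x_k)-g(x)\le\langle v_k,\,z_k\rangle. \tag{9}$$

The left sides add up to $e_k-e_{k-1}$, where

$$e_k=k\big(h(p_{k+1})+g(x_{k+1})-H(x)\big),\qquad e_0=0. \tag{10}$$

Using $-2\langle u_k,v_{k-1}\rangle\le\|u_k\|^2+\|v_{k-1}\|^2$ and then the expansion of $\|z_{k-1}\|^2=\|z_k+u_k+v_k\|^2$, we get

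$$\begin{aligned}
2(e_k-e_{k-1})&\le2\langle u_k,z_k\rangle+2\langle u_k,v_k\rangle+2\langle v_k,z_k\rangle+\|u_k\|^2+\|v_{k-1}\|^2\\
&=\|z_{k-1}\|^2-\|z_k\|^2+\|v_{k-1}\|^2-\|v_k\|^2 .
\end{aligned} \tag{11}$$

Summing over the first $k$ steps and discarding $-\|z_k\|^2$ gives

$$2e_k+\|v_k\|^2\le\|x_1-x\|^2. \tag{12}$$

Finally, $k\big(h(x_{k+1})-h(p_{k+1})\big)\le L_h\|v_k\|$ by Lipschitz continuity, so

$$2k\big(H(x_{k+1})-H(x)\big)\le2e_k+2L_h\|v_k\|\le2e_k+\|v_k\|^2+L_h^2\le\|x_1-x\|^2+L_h^2 .$$

This is (7). Taking $x=x^*$ and using $\log k\ge0$ gives (3). ♯

No logarithm appears because (10) evaluates each of $h$ and $g$ at its own proximal point, where a subgradient is available. The cost of moving from $p_{k+1}$ to $x_{k+1}$ is then paid only once, after the summation.

For model (1) in $\mathbb R^n$ we may take $L_h=\sqrt n$. The iterates $x_k$ are feasible, and (7) reads $\|x_{k+1}\|_1-\|x^*\|_1\le(\|x_1-x^*\|_2^2+n)/(2k)$.

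## 4. A worst-case example

This section is independent of the proof above. It shows that the denominator $2k$ in (7) cannot be replaced by anything larger than $2(k+1)$.

**Proposition 4.1.** Let $L,R\ge0$ and let $K\ge1$ be an integer. There is an instance of (2) in $\mathbb R^2$, with $L_h=L$ and a minimizer $x^*$ satisfying $\|x_1-x^*\|=R$, for which

$$H(x_{K+1})-H(x^*)=\frac{R^2+L^2}{2(K+1)}. \tag{13}$$

*Proof:* Put $\theta=1/(K+1)$ and $a=(L,R)$, and take

$$h(s,t)=L\max\{s,0\},\qquad g(s,t)=-(1-\theta)Ls+\theta R|t|,\qquad x_1=(0,R).$$

Then $H\ge0=H(0)$, so $x^*=0$ is a minimizer. On the nonnegative quadrant, $H=\theta\langle a,\cdot\rangle$. We show by induction that

$$x_{k+1}=c_ka,\qquad c_k=1-\tfrac12(k+1)\theta,\qquad 1\le k\le K. \tag{14}$$

Since $x_1$ minimizes $h$, we have $p_2=x_1$, and hence $x_2=(1-\theta)a=c_1a$. For $2\le k\le K$, the induction hypothesis gives

$$y_k=\Big(c_{k-1}-\frac{k-2}{k}\cdot\frac\theta2\Big)a=\Big(c_k+\frac\theta k\Big)a,$$

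where the extrapolation term vanishes if $k=2$.

As $c_k\ge\frac12\ge\frac1k$, the first coordinate of $y_k$ is at least $L/k$, and the second is at least $\theta R/k$. Therefore $\operatorname{prox}_{h/k}$ subtracts $L/k$ from the first coordinate. Then $\operatorname{prox}_{g/k}$ adds $(1-\theta)L/k$ to the first coordinate and subtracts $\theta R/k$ from the second. Thus $x_{k+1}=y_k-\theta a/k=c_ka$, which proves (14).

In particular $x_{K+1}=a/2$, so $H(x_{K+1})=\theta\|a\|^2/2$. This is (13). ♯

## 5. Conclusions

The convergence theorem of Yu and Peng follows from the subgradient inequalities of the two proximal steps, the expansion of one square and a telescoping sum. The Moreau envelope motivates the algorithm but is not needed to analyze it. The argument holds in every real Hilbert space, does not require a minimizer to exist, and determines the worst-case error after $k$ steps up to the factor $k/(k+1)$.

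## References

Statement and equation numbers for [9] and [11] refer to the arXiv versions.

[1] Y. Yu, J. Peng, The Moreau envelope based efficient first-order methods for sparse recovery, Journal of Computational and Applied Mathematics (2017), doi:10.1016/j.cam.2017.03.014.

[2] E. J. Candès, J. K. Romberg, T. Tao, Stable signal recovery from incomplete and inaccurate measurements, Communications on Pure and Applied Mathematics 59 (8) (2006) 1207–1223.

[3] E. J. Candès, Y. Plan, Matrix completion with noise, Proceedings of the IEEE 98 (6) (2010) 925–936.

[4] Z. Zhou, X. Li, J. Wright, E. J. Candès, Y. Ma, Stable principal component pursuit, in: IEEE International Symposium on Information Theory, 2010, pp. 1518–1522.

[5] Y. Nesterov, Smooth minimization of non-smooth functions, Mathematical Programming 103 (1) (2005) 127–152.

[6] A. Beck, M. Teboulle, A fast iterative shrinkage-thresholding algorithm for linear inverse problems, SIAM Journal on Imaging Sciences 2 (1) (2009) 183–202.

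[7] F. Orabona, A. Argyriou, N. Srebro, PRISMA: PRoximal Iterative SMoothing Algorithm, arXiv:1206.2372.

[8] R. I. Boţ, C. Hendrich, A variable smoothing algorithm for solving convex optimization problems, arXiv:1207.3254.

[9] Q. Tran-Dinh, Adaptive smoothing algorithms for nonsmooth composite convex minimization, arXiv:1509.00106.

[10] R. I. Boţ, A. Böhm, Variable smoothing for convex optimization problems using stochastic gradients, arXiv:1905.06553.

[11] Q. Tran-Dinh, Proximal alternating penalty algorithms for nonsmooth constrained convex optimization, arXiv:1711.01367.

[12] A. Cutkosky, Anytime online-to-batch conversions, optimism, and acceleration, arXiv:1903.00974.

[13] H. H. Bauschke, P. L. Combettes, Convex Analysis and Monotone Operator Theory in Hilbert Spaces, Springer, 2011.
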